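# A Berliocchi–Lasry Theorem for a Continuum of Analytic Linear Constraints, and Extremum Principles for State-Constrained Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a version of the Berliocchi–Lasry theorem for constraints imposed at every instant. Consider a linear differential system with finitely many affine inequalities on state and control. Suppose that all coefficients are real-analytic in time and that the inequalities bound the control. Then every feasible process can be replaced by one with the same endpoints which, on an open set of full measure, is analytic and basic in the sense of linear programming. No constraint qualification is needed. As an application, take a linear control problem with analytic data, a finite control set, affine state constraints, and a state cost which is a strictly convex function of $k$ linear forms. If its relaxation is feasible, it has an optimal relaxed control with at most $k+r+1$ atoms at almost every instant at which $r$ state constraints are active. The same holds for compact subanalytic control sets under a Slater condition and a finiteness condition on the Hamiltonian. The bound is sharp, and it fails for $C^\infty$ data.

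## 1. Introduction

By theorems of Dubins [10] and of Berliocchi and Lasry [6], each affine constraint on a compact convex set adds at most one to the number of extreme points needed in an optimal mixture. Balder [3] and Balder and Dinh [4] extended this count to concave functions and their finite-rank perturbations. Combined with Lyapunov's theorem, it gives existence results without convexity of the kind found by Neustadt [15] and by Cellina and Colombo [8].

A state constraint is a continuum of constraints, and the count then gives nothing. One would like it to hold instant by instant: where $r$ state constraints are active, an optimal relaxed control should need only $r+1$ atoms. The general bound, which comes from Carathéodory's theorem [22], grows with the dimension of the state.

Several special cases are known. Amar and Cellina [1] and Carlota, Chá and Ornelas [7] proved Lyapunov theorems with one pointwise constraint, for a scalar state and under an extra geometric hypothesis respectively. Harris and Açıkmeşe [12] obtained exact convexifications of state-constrained problems under controllability hypotheses. The closest work is in continuous linear programming. For constant coefficients, Perold [17] characterized by rank conditions those extreme points which are assumed to be right analytic. Anderson, Nash and Perold [2] described the extreme points of separated programs, in which the state does not feed back into the dynamics. Pullan [18] proved that such programs have piecewise analytic solutions.

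Here we prove the pointwise count for analytic linear systems with polyhedral constraints that bound the control. Nothing is assumed about the order of the state constraints, their contact sets, controllability, or the regularity of solutions. To our knowledge this is new even for constant coefficients. The usual extreme point argument cannot prove it: with constant coefficients and one state constraint in $\mathbb R^n$, an extreme point may have $n+1$ atoms on a set of positive measure (Example 2).

Section 2 contains the main result, Theorem 2. Section 3 derives extremum principles, and Sec. 4 applies them to nonconvex control problems.

The proof borrows four ideas. The use of subanalytic sets to produce analytic solutions follows Sussmann [21], who obtained analyticity on an open dense set for problems without state constraints. The monotone quantity in Lemma 5 is Rockafellar's [19]. Lemma 4 is a step of Silverman's algorithm [20]. Linear inequalities over ordered fields of functions and over ordered skew fields appear in [13] and [5].

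A function is called *analytic* on a set if it is real-analytic on a neighborhood of that set. *Definable* means globally subanalytic. Definable sets include semialgebraic sets and graphs of analytic functions on compact boxes. They are stable under products, Boolean operations and projections. We use their dimension theory and the following facts [9].

- *Cell decomposition.* The domain of a definable map splits into finitely many definable cells, which are analytic submanifolds on which the map is analytic.
- *Choice.* A definable family of nonempty sets has a definable selection.
- *Hardt triviality.* The range of a continuous definable map splits into finitely many definable sets over which the map is topologically a product, compatibly with finitely many given definable subsets of its domain.

For comparison, here is the classical statement.

**Theorem 1.** [6] *If a compact convex subset $K$ of a locally convex Hausdorff space is cut by $m$ affine inequalities, every extreme point of what remains is a convex combination of at most $m+1$ extreme points of $K$.*

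## 2. An Extension of the Berliocchi–Lasry Theorem

### 2.1. Basic Processes

On a compact interval $I$ consider

$$\dot y=A(t)y+B(t)u+f(t),\tag{1}$$

$$\sigma[y]:=C(t)y+D(t)u+d(t)\ge0,\tag{2}$$

where $y\in\mathbb R^n$, $u\in\mathbb R^q$, $\sigma\in\mathbb R^m$, and all coefficients are analytic on $I$. Rows of $D$ may vanish, and an equation may be written as two inequalities.

A *process* is a solution $(y,u)$ of (1) with $u\in L^\infty$. We name it by its first component. Its *endpoints* are the values of $y$ at the ends of $I$. It is *feasible* if (2) holds a.e. It is *strictly feasible* on an interval if all $\sigma_j[y]$ exceed a positive constant a.e. there. A subscript $J$ selects the rows with indices in $J$.

A feasible process is *basic* if there is an open set of full measure in $I$ on each component of which the following hold.

(B1) The control is analytic, and the active set $J=\{j:\sigma_j[y](t)=0\}$ is constant.

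(B2) On each compact subinterval, $y$ is the only process with its initial state for which $\sigma_J\equiv0$.

Compactness is supplied by the hypothesis

(H) For every $t\in I$, $D(t)v\ge0$ implies $v=0$.

Under (H), feasible processes satisfy $|u|\le \text{const}\,(1+|y|)$. The feasible controls with a given initial state therefore form a weak\* compact set.

**Theorem 2.** *Assume (H). For every feasible process of (1)–(2) there is a basic process with the same endpoints. Every basic process satisfies*

$$\operatorname{rank}\,[\,C_J(t)\ \ D_J(t)\,]\ge q\quad\text{for a.e. }t,\tag{3}$$

*where $J$ is its active set at $t$.*

The proof is an induction on $m$. The main difficulty is that a constraint may be active on a nowhere dense set of positive measure, where it cannot be eliminated. Lemma 7 overcomes this.

### 2.2. Monotone Differential Inclusions

Let $\mathcal G$ be a definable set of quadruples $(t,z,\dot z,w)$. An *analytic solution* is an analytic function $\hat z$ on an open interval such that $(t,\hat z,\dot{\hat z},\hat w)\in\mathcal G$ for some analytic $\hat w$.

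In this subsection $z:I\to\mathbb R^N$ is differentiable a.e., and for a.e. $t$ there is a $w$ with $(t,z(t),\dot z(t),w)\in\mathcal G$. The function $z$ may have jumps. *Non-null* means of positive outer measure.

**Lemma 1.** *Let $E\subset I$ be non-null. There are a non-null $E'\subset E$, an open box $W=T\times\Xi\subset\mathbb R\times\mathbb R^l$ with $l\ge0$, and a definable analytic embedding $(t,\xi)\mapsto(t,Z(t,\xi))$ of $W$ such that:*

(i) *each $Z(\cdot,\xi)$ is an analytic solution;*

(ii) *for $t\in E'$, $z(t)=Z(t,\xi(t))$ with $(t,\xi(t))\in W$;*

(iii) *if $W'\subset W$ is definable with empty interior, then $(t,\xi(t))\notin W'$ for a.e. $t\in E'$.*

*In particular, an analytic solution passes through $(t,z(t))$ for a.e. $t\in I$.*

*Proof.* Call a definable set $M$ *visited* if $E_M=\{t\in E:(t,z(t))\in M\}$ is non-null. Take a visited set of least dimension. By cell decomposition we may assume that it is an analytic submanifold.

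The vector $(1,\dot z(t))$ is tangent to $M$ at every non-isolated point of $E_M$ where it exists. Hence the set of points of $M$ at which $\mathcal G$ offers a pair $(\dot z,w)$ with $(1,\dot z)$ tangent to $M$ is visited. On this set choose such a pair definably. Then pass to a visited cell $M'$ on which the choice is analytic.

By minimality $M'$ is open in $M$, so we have an analytic vector field on $M'$ with time component $1$. Cover $M'$ by countably many flow boxes whose parametrizations are analytic on the closed box. One of them is visited, which gives (i) and (ii). Minimality gives (iii).

For the last assertion, take for $E$ the set where it fails. ∎

**Lemma 2.** *Let $\Phi:T\times\Xi\times\Xi\to\mathbb R$ be continuous and definable, with $\Phi(t,a,\xi)=\Phi(t,\xi,a)$ and $\Phi(t,a,a)=0$. Then every $(t_0,\xi_0)\in W$ outside a definable set with empty interior has the following property. For all $(s,a)$ and $(t,b)$ close enough to $(t_0,\xi_0)$, there is $\xi\in\Xi$ with*

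$$\Phi(s,a,\xi)\ge0\ge\Phi(t,b,\xi).$$

*Proof.* The case $l=0$ is trivial. Otherwise, apply Hardt triviality to the map $(t,a,h)\mapsto(t,a,|h|)$, defined for $0<|h|<\operatorname{dist}(a,\partial\Xi)$, compatibly with the sign of $\Phi(t,a,a+h)$. Decompose its range into cells. Outside a definable set with empty interior, every $(t_0,\xi_0)$ has a compact neighborhood $W_0$ such that the map is trivial over some $W_0\times(0,\varepsilon]$.

This gives norm-preserving homeomorphisms $\Theta_{t,a}$ of the ball $\{|h|\le\varepsilon\}$, jointly continuous in $(t,a,h)$. It also gives fixed subsets $O\subset K$ of the ball with

$$\Phi(t,a,a+\Theta_{t,a}h)\le0\iff h\in K,\qquad \Phi(t,a,a+\Theta_{t,a}h)<0\iff h\in O.$$

Both sets are stable under multiplication by numbers in $(0,1]$. Moreover $0\in K$, and $O$ is relatively open.

Suppose the property fails along sequences $(s_i,a_i),(t_i,b_i)\to(t_0,\xi_0)$. Then the maps

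$$F_i(h)=\Theta_{s_i,a_i}^{-1}\big(b_i-a_i+\Theta_{t_i,b_i}h\big)$$

send $\frac12K$ into $O$ and converge uniformly to the identity. In particular $O\neq\emptyset$.

Let $\phi$ be a continuous map from a sphere into $O$. It is homotopic in $O$ to $\phi/2$, and hence to $F_i(\phi/2)$ for large $i$. The latter contracts in $O$ through $F_i(\lambda\phi/2)$, $0\le\lambda\le1$. By scaling, maps from spheres also contract in $O\cap\{|h|<\rho\}$ for every $\rho>0$.

For small $\rho$ put

$$V_\rho=\{(a,\xi):|a-\xi_0|<\rho,\ |\xi-\xi_0|<\rho,\ \Phi(t_0,a,\xi)<0\}.$$

This set is nonempty and invariant under exchange of $a$ and $\xi$. Also

$$V_\rho\subset\{(a,a+\Theta_{t_0,a}h):|a-\xi_0|<\rho,\ h\in O,\ |h|<2\rho\}\subset V_{3\rho}.$$

The middle set is homeomorphic to the product of a ball and $O\cap\{|h|<2\rho\}$. So every map from a sphere into $V_\rho$ contracts in $V_{3\rho}$.

Start with a map $S^0\to V_\rho$ which takes antipodes to exchanged pairs. Extend it over the upper hemisphere of the next sphere by a contraction, and over the lower hemisphere by symmetry. After $l$ steps we have such a map $S^l\to V_{3^l\rho}$. Composing it with $(a,\xi)\mapsto\xi-a$ gives an odd map $S^l\to\mathbb R^l\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. ∎

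**Lemma 3.** *Let $Q$ be a quadratic form. Suppose that $Q(z-\hat z)$ is nondecreasing for every analytic solution $\hat z$ on a subinterval of $I$. Then almost every point has a neighborhood on which $Q(z-\hat z)\equiv0$ for some analytic solution $\hat z$.*

*Proof.* Suppose the set $E$ of exceptional points is non-null. Apply Lemma 1, and put $\Phi(t,a,\xi)=Q(Z(t,a)-Z(t,\xi))$.

By (iii), there is $t_0\in E'$ such that $z$ is continuous at $t_0$, the set $E'$ accumulates at $t_0$ from both sides, and $(t_0,\xi(t_0))$ has the property of Lemma 2. Take $s<t_0<t$ in $E'$ close to $t_0$. Lemma 2 gives $\hat z=Z(\cdot,\xi)$ with

$$Q(z(s)-\hat z(s))\ge0\ge Q(z(t)-\hat z(t)).$$

By monotonicity $Q(z-\hat z)=0$ on $[s,t]$, contrary to $t_0\in E$. ∎

### 2.3. Reductions and Multipliers

Fix an initial state. Subtract the solution of (1) with $u=0$, and multiply by the inverse of a fundamental matrix. Then restrict the state space to the span of all columns of the new matrices $B(t)$. The system takes the *normal form*

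$$\dot y=B(t)u,$$

with constraints of the same type and the same $D$. By analyticity, $\int BB^T\,dt$ is invertible on every subinterval. We refer to this as controllability.

**Lemma 4.** *Let $x$ be a process with $\sigma_j[x]=0$ on $I$. On every interval $[a,b]\subset I$ which avoids a certain finite set, there is an analytic substitution*

$$u=F(t)y+G(t)v+h(t),$$

*where $G(t)$ is injective with $q$ or $q-1$ columns and $D_jG=0$, such that:*

(i) *every process with $\sigma_j\equiv0$ on a subinterval has this form there;*

(ii) *every process of this form starting at $x(a)$ has $\sigma_j\equiv0$.*

*Proof.* Regard $s_0=\sigma_j$ as an affine function of $(y,u)$. As long as $s_i$ does not contain $u$, let $s_{i+1}$ be its time derivative along (1).

Suppose $u$ never appears, and let $X(t,\tau)$ be the transition matrix of $A$. All $t$-derivatives of $C_j(t)X(t,\tau)B(\tau)$ vanish at $t=\tau$, so this kernel is zero. Thus $\sigma_j$ does not depend on the control, and we take $u=v$.

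Otherwise let $s_\rho$ be the first function containing $u$. The coefficient of some component of $u$ has finitely many zeros. Away from them, solve $s_\rho=0$ for that component. This gives (i). Since $s_0,\dots,s_{\rho-1}$ vanish at $(a,x(a))$, it also gives (ii). ∎

After this substitution we delete the $j$th constraint and obtain the *reduced system*. It inherits (H), because $D_jG=0$.

**Lemma 5.** *Let the system be in normal form on $[a,b]$. Let $\bar g(t,y)$ be analytic and convex in $y$, and let $e$ be a finite convex function on a convex set $\Gamma\subset\mathbb R^{2n}$. Suppose that $(x,u)$ minimizes*

$$\mathcal J(y)=e(y(a),y(b))+\int_a^b\bar g(t,y)\,dt$$

*among the feasible processes with endpoints in $\Gamma$, and that one of these is strictly feasible. Put $\eta=\nabla_y\bar g(t,x)$.*

(i) *There are a vector measure $\mu\ge0$ and a right-continuous function $p$ of bounded variation such that*

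$$dp=C^Td\mu-\eta\,dt,\qquad D^Td\mu=B^Tp\,dt,\tag{4}$$

$$d[p\cdot(y-x)]=\sigma[y]\cdot d\mu-\eta\cdot(y-x)\,dt\tag{5}$$

*for every process $y$ with continuous control on a subinterval. If $y(b)$ is free and $e=\pi\cdot y(b)$, then $p(b)=\pi$.*

(ii) *Near almost every point there are an analytic feasible process $\hat x$ and analytic functions $\hat p$ and $\hat\mu\ge0$ such that, with $\hat\eta=\nabla_y\bar g(t,\hat x)$,*

$$\dot{\hat p}=C^T\hat\mu-\hat\eta,\quad D^T\hat\mu=B^T\hat p,\quad \hat\mu\cdot\sigma[x]=0,\quad(\hat\eta-\eta)\cdot(\hat x-x)=0\quad\text{a.e.}$$

*If $p$ has no zero in $(a,b)$, then $\hat p$ can be taken without zeros.*

*Proof.* (i) Replace the control of a process by its means over $[t-\varepsilon,t+\varepsilon]\cap[a,b]$, and restore the final state by a small term $B^T\xi$. We obtain continuous controls which give the same endpoints and converge boundedly a.e. as $\varepsilon\to0$. Strict feasibility is preserved for small $\varepsilon$.

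Slater's condition therefore holds in $C([a,b];\mathbb R^m)$. The convex multiplier theorem [14, Sec. 8.3] gives $\mu\ge0$ with

$$\mathcal J(y)-\int\sigma[y]\cdot d\mu\ge\mathcal J(x)\tag{6}$$

for all processes with continuous control and endpoints in $\Gamma$.

Add to one such control any continuous $w$ with $\|w\|_{L^1}\le1$, and restore the final state. The correction and the states stay uniformly bounded. So (6) bounds $\int Dw\cdot d\mu$, and hence $D^Td\mu=\beta\,dt$ with $\beta\in L^\infty$.

For any process $(y,v)$ define the measure

$$\nu_y=(Cy+d)\cdot d\mu+\beta\cdot v\,dt.$$

By approximation, $\mathcal J(y)-\nu_y([a,b])\ge\mathcal J(x)$ whenever the endpoints of $y$ lie in $\Gamma$. In particular $\nu_x([a,b])\le0$.

We claim that $\nu_x\ge0$. Write $d\mu=\dot\mu\,dt+\rho\,d\lambda$, with $\lambda\ge0$ singular and $\rho\ge0$. Then $D^T\dot\mu=\beta$ a.e. and $D^T\rho=0$ $\lambda$-a.e. So

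$$\nu_x=\dot\mu\cdot\sigma[x]\,dt+\rho\cdot(Cx+d)\,d\lambda .$$

For every $t$, some limit $v$ of values of $u$ satisfies $C(t)x(t)+D(t)v+d(t)\ge0$. Hence $\rho\cdot(Cx+d)\ge0$ $\lambda$-a.e., which proves the claim. It follows that $\nu_x=0$ and that $\dot\mu\cdot\sigma[x]=0$ a.e.

Thus $x$ minimizes $\mathcal J(y)-\nu_y([a,b])$ without the constraints (2). Let $p$ solve the first equation in (4). For a variation $\dot z=Bw$ with $z(a)=0$, the derivative of $\int\bar g\,dt-\nu_y([a,b])$ is

$$-p(b)\cdot z(b)+\int_a^b(B^Tp-\beta)\cdot w\,dt .$$

This vanishes whenever $\int Bw\,dt=0$. After adding a constant to $p$, we get $\beta=B^Tp$. If $y(b)$ is free and $e=\pi\cdot y(b)$, the remaining variations give $p(b)=\pi$. Finally, (5) follows from the product rule and $\nu_x=0$.

(ii) Fix $R>\max|x|$. With $z=(y,p)$ and $w=(v,\kappa)$, define $\mathcal G$ by

$$|y|\le R,\quad \dot y=Bv,\quad \dot p=C^T\kappa-\nabla_y\bar g(t,y),\quad D^T\kappa=B^Tp,$$

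$$Cy+Dv+d\ge0,\quad\kappa\ge0,\quad\kappa\cdot(Cy+Dv+d)=0.$$

If the function $p$ from (i) has no zero in $(a,b)$, add the condition $p\ne0$. The pair $(x,p)$ satisfies $\mathcal G$ a.e. For an analytic solution $(\hat x,\hat p)$ with $\kappa=\hat\mu$, formula (5) gives

$$d[(p-\hat p)\cdot(\hat x-x)]=\sigma[\hat x]\cdot d\mu+\hat\mu\cdot\sigma[x]\,dt+(\hat\eta-\eta)\cdot(\hat x-x)\,dt .$$

All three terms are nonnegative. Apply Lemma 3 with $Q(y,p)=-p\cdot y$. Near almost every point it gives an analytic solution for which all three vanish. ∎

### 2.4. Tight and Loose Instants

Fix a feasible process $x$. An interior point of $I$ is *tight* if some $\sigma_j[x]$ vanishes a.e. on a neighborhood of it. It is *loose* if some feasible process with the endpoints of $x$ is strictly feasible on a neighborhood of it. We work in normal form.

**Lemma 6.** *For almost every point $a$ which is not tight, there are $\varepsilon>0$ and an analytic process $y^+$ on $[a,a+\varepsilon]$ such that $y^+(a)=x(a)$ and all $\sigma_j[y^+]$ are positive on $(a,a+\varepsilon]$.*

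*Proof.* We first establish an alternative for differential operators.

Fix $a_0$. Order the field $\mathbb K$ of real meromorphic germs at $a_0$ by their sign just to the right of $a_0$. The ring $\mathbb K[\partial]$ of differential operators has a skew field of fractions $\mathbb F$. Any finite subset of $\mathbb F$ has a common left denominator and a common right denominator [16].

Expand elements of $\mathbb F$ in decreasing powers of $\partial$, and call an element positive if its leading coefficient is positive. Leading coefficients multiply, so $\mathbb F$ is an ordered skew field.

For a matrix $S$ over $\mathbb F$, Gordan's alternative holds: either $Sw>0$ componentwise for some column $w$, or $\psi S=0$ for some nonzero row $\psi\ge0$. Indeed, multiply the rows on the left by positive elements so that $w_1$ has coefficient $0$ or $\pm1$. Since the order is dense, we can eliminate $w_1$ by keeping the rows with coefficient $0$ and forming all sums of two rows with opposite coefficients. When every variable has been eliminated, either no row remains or a row $0>0$ does.

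For $J\subset\{1,\dots,m\}$, apply this to $S=C_J\partial^{-1}B+D_J$. Put $\zeta=\partial^{-1}Bw$ in the first case and $\chi=\psi C_J\partial^{-1}$ in the second. Clear denominators by a positive factor, on the right or on the left respectively. We obtain differential operators satisfying one of

$$\partial\zeta=Bw,\qquad C_J\zeta+D_Jw>0;\tag{7}$$

$$\psi C_J=\chi\partial,\qquad\psi D_J=-\chi B,\qquad\psi\ge0,\quad\psi\ne0.\tag{8}$$

On some interval $(a_0,a_0+\varepsilon_0)$, for all $J$, these operators have analytic coefficients and the positive ones have positive leading coefficients. As $a_0$ varies, these intervals cover all but countably many points of $I$.

We may therefore assume that $a$ lies in such an interval, and that it is a limit from the right of points which are not tight. By Lemma 1 we may also assume that there is an analytic feasible process $\hat x$ near $a$ with $\hat x(a)=x(a)$. Let $J=\{j:\sigma_j[\hat x]\equiv0\}$.

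Suppose (8) holds. Let $(z,v)$ be the difference of the processes $x$ and $\hat x$. Then $z(a)=0$ and $C_Jz+D_Jv=\sigma_J[x]$. Put $\theta(t)=(c-t)^N$ with $N$ large, and let a star denote the formal adjoint. By (8),

$$\sum_{j\in J}\int_a^c(\psi_j^*\theta)\,\sigma_j[x]\,dt=-\big[(\chi^*\theta)\cdot z\big]_a^c=0 .$$

If $\psi_j\neq0$ has order $o$, then $\psi_j^*\theta$ is a positive multiple of $(c-t)^{N-o}(1+O(c-t))$. For $c$ close to $a$, it is positive on $[a,c)$. Hence $\sigma_j[x]=0$ a.e. on $(a,c)$, contrary to the choice of $a$.

So (7) holds. Add to $\hat x$ the state $\zeta[(t-a)^N]$ and the control $w[(t-a)^N]$. For large $N$ the state at $a$ is unchanged, and by (7) the slacks with $j\in J$ become positive just to the right of $a$. The other slacks of $\hat x$ are nonnegative and vanish to at most finite order at $a$. For large $N$ they too are positive just to the right of $a$. ∎

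**Lemma 7.** *Almost every point of $I$ is tight or loose.*

*Proof.* Suppose the set $E$ of remaining points is non-null. Apply Lemma 6 in both directions of time, and pass to a non-null subset of $E$ on which a single $\varepsilon$ works. We find $a<a'<c<b$ in $E$, with $E\cap(a',c)$ non-null, and analytic processes $y^\pm$ on $[a,b]$ such that

$$y^+(a)=x(a),\quad\sigma[y^+]>0\text{ on }(a,b],\qquad y^-(b)=x(b),\quad\sigma[y^-]>0\text{ on }[a,b).$$

Let $R(t)$ be the convex set of states reached at time $t$ by feasible processes starting from $(a,x(a))$. Let $S$ be the convex set of states at time $c$ from which a feasible process reaches $(b,x(b))$. Both $R(c)$ and $S$ contain $x(c)$. By controllability, $y^+(c)\in\operatorname{int}R(c)$ and $y^-(c)\in\operatorname{int}S$.

Suppose the two interiors meet. A common point is a convex combination in $R(c)$ giving positive weight to $y^+(c)$. It is also a convex combination in $S$ giving positive weight to $y^-(c)$. Joining the corresponding processes shows that $c$ is loose, which it is not.

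The interiors are therefore disjoint. Separation gives $\pi$ with

$$\pi\cdot(\xi-x(c))\ge0\quad\text{for }\xi\in R(c),\qquad\pi\cdot(y^-(c)-x(c))<0 .$$

Apply Lemma 5 on $[a',c]$ with $\Gamma=R(a')\times\mathbb R^n$, $e=\pi\cdot y(c)$ and $\bar g=0$. The process $y^+$ is strictly feasible there. By (5), $p\cdot(y^--x)$ is nondecreasing. It is negative at $c$, so $p$ has no zero in $(a',c)$.

Near almost every point of $(a',c)$, Lemma 5(ii) now gives $\hat p\ne0$ and $\hat\mu$. If $\hat\mu\equiv0$, then $\hat p$ is constant and $B^T\hat p\equiv0$, contradicting controllability. So some $\hat\mu_j$ is positive outside a discrete set. Since $\hat\mu\cdot\sigma[x]=0$, the point is tight. Hence $E\cap(a',c)$ is null, a contradiction. ∎

### 2.5. Proof of Theorem 2

We use induction on $m$. If $q=0$, the given process is analytic and hence basic. By (H), this covers $m=0$.

Let $q\ge1$, and pass to normal form. Choose an analytic row vector $\omega(t)$ which is not a constant linear combination of the rows of $B(t)$. By analyticity this remains true on every subinterval. Each subinterval therefore supports a bounded $v$ with $\int Bv\,dt=0$ and $\int\omega v\,dt>0$.

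Let $x$ maximize $\int_I\omega u\,dt$ among the feasible processes with the given endpoints. No maximizer is strictly feasible on an interval, since adding a small multiple of such a $v$ would improve it. Adjoin the running integral of $\omega u$ to the state. In the enlarged system $x$ has no loose points. By Lemma 7, almost every point is tight.

Up to a null set, we can thus cover $I$ by countably many nonoverlapping compact intervals, on each of which some $\sigma_j[x]$ vanishes and Lemma 4 applies. On each of them, use the induction hypothesis to replace $x$ by a basic process of the reduced system with the same endpoints. By Lemma 4(ii), the new process is feasible for the original system and has $j$ active. By Lemma 4(i), it satisfies (B2) for the original system.

Hypothesis (H) for the original system bounds all the new controls uniformly. The pieces therefore join to a basic process on $I$ with the required endpoints.

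It remains to prove (3). On a component of the open set in (B1), the rank $\rho$ of $[C_J\ D_J]$ is constant outside a discrete set. Locally, $\rho$ of its rows span the others. Suppose $\rho<q$. Then $\rho$ applications of Lemma 4, on a smaller interval, leave at least one control free. This gives other processes with the same initial state for which these $\rho$ slacks vanish. The remaining slacks in $J$ vanish too, by linear dependence. This contradicts (B2). ∎

## 3. Extremum Principles

Let $I=[0,1]$, and let $L(t)$ be an analytic $k\times n$ matrix, where $k\ge0$. Let $\gamma$ be analytic on $I\times\mathbb R^k$ and strictly convex in its second variable. Let $e:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous. Consider

$$(P1):\quad\text{minimize }\ e(y(1))+\int_0^1\gamma(t,L(t)y)\,dt$$

over the feasible processes of (1)–(2) with $y(0)=y_0$.

Integrals of affine functions of $(y,u)$ with analytic coefficients can be adjoined to the state. The term $e$ thus allows arbitrary lower semicontinuous costs and closed constraints on finitely many such integrals, like the finite-rank terms in [4].

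**Theorem 3.** *Assume (H) and $\inf(P1)<+\infty$. Then $(P1)$ has an optimal process which satisfies (B1) on an open set of full measure, and for which*

$$\operatorname{rank}\begin{bmatrix}C_J(t)&D_J(t)\\L(t)&0\end{bmatrix}\ge q\quad\text{for a.e. }t.$$

*Proof.* An optimal process $x$ exists by compactness. It minimizes $\int\gamma\,dt$ among the feasible processes with its endpoints. We show by induction on $m$ that, for any such minimizer, $Lx$ is analytic near almost every point. If $m=0$, then $q=0$ and this is clear. By Lemma 7 it suffices to treat tight and loose points.

Almost every tight point is interior to an interval on which Lemma 4 applies. There $x$ is a minimizer for the reduced system, and the induction hypothesis applies.

A loose point is interior to an interval $[a,b]$ on which some feasible process with the endpoints of $x$ is strictly feasible. Pass to normal form. Let $\Gamma$ consist of the pairs $(y(a),y(b))$ for all feasible $y$ with the endpoints of $x$. The least cost incurred outside $[a,b]$ is a finite convex function on $\Gamma$. Lemma 5(ii) therefore applies with $\bar g=\gamma(t,Ly)$. Near almost every point of $[a,b]$, it gives an analytic $\hat x$ with

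$$\big(\nabla\gamma(t,L\hat x)-\nabla\gamma(t,Lx)\big)\cdot(L\hat x-Lx)=0 .$$

Strict convexity yields $Lx=L\hat x$, which completes the induction.

Now cover almost all of $I$ by countably many nonoverlapping compact intervals on which $Lx$ is analytic. On each of them, add the constraints $\pm(Ly-Lx)\ge0$ and apply Theorem 2. Joining the pieces gives a process with the same cost and the stated properties. ∎

A special case is the existence of basic optimal solutions in continuous linear programming.

**Corollary 1.** *Consider the problem of maximizing $\int_0^1c(t)\cdot u(t)\,dt$ over bounded measurable $u\ge0$ such that*

$$M(t)u(t)\le h(t)+\int_0^tK_1(t)K_2(s)u(s)\,ds\quad\text{a.e.}\tag{9}$$

*Suppose that the data are analytic, that the problem is feasible, and that $v\ge0$ and $M(t)v\le0$ imply $v=0$ for every $t$. Then there is an optimal $u$ which is analytic on an open set of full measure and has, at almost every $t$, no more positive components than (9) has active rows.*

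*Proof.* Apply Theorem 3 with $k=0$, taking as state the running integrals of $K_2u$ and $c\cdot u$. The number of zero components of $u$ plus the number of active rows of (9) is then at least $q$. ∎

## 4. Application: Nonconvex Optimal Control Problems with State Constraints

### 4.1. The Problem and the Assumptions

Let $U$ be a compact subset of a Euclidean space. Problem $(P)$ is to minimize

$$\int_0^1\big[g_0(t,u)+c(t)\cdot y+\gamma(t,L(t)y)\big]\,dt$$

over measurable $u:I\to U$, subject to

$$\dot y=A(t)y+b(t,u),\qquad y(0)=y_0,\tag{10}$$

$$\int_0^1g_i(t,u)\,dt\le\alpha_i,\qquad i=1,\dots,M,\tag{11}$$

$$C(t)y+d(t)\ge0,\qquad t\in I.\tag{12}$$

A *relaxed control* is a measurable family $\delta(t)$ of probability measures on $U$. The relaxed problem $(P_{\rm rel})$ is obtained by averaging $b$ and the $g_i$ against $\delta(t)$. If it is feasible, it has a solution by narrow compactness [22]. We write $\epsilon_v$ for the Dirac measure at $v$.

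We assume the following.

(H1) $A,C,c,d$ are analytic on $I$, and $b,g_0,\dots,g_M$ are analytic on $I\times U$. The functions $L$ and $\gamma$ are as in Sec. 3.

(H2) One of two conditions holds.

- (a) $U$ is finite and $(P_{\rm rel})$ is feasible.
- (b) $U$ is subanalytic, and some relaxed control satisfies (11) and (12) with strict inequalities. Moreover, for all $t$, $p$ and $\kappa\ge0$, the Hamiltonian $g_0(t,\cdot)+\sum_{i\ge1}\kappa_ig_i(t,\cdot)+p\cdot b(t,\cdot)$ has finitely many minimizers on $U$.

### 4.2. The Number of Atoms of an Optimal Relaxed Control

**Theorem 4.** *Under (H1) and (H2), $(P_{\rm rel})$ has a solution $\delta_*$ which, on each component of an open set of full measure, has the form*

$$\delta_*(t)=\sum_{i=1}^N\lambda_i(t)\,\epsilon_{u_i(t)}$$

*with analytic $\lambda_i>0$ and analytic $u_i$. If $J$ is the set of active rows of (12), then almost everywhere*

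$$N\le1+\operatorname{rank}\begin{bmatrix}C_J(t)\\L(t)\end{bmatrix}\le k+|J|+1 .$$

*Proof.* (a) Let $U=\{v_0,\dots,v_q\}$. Take the weights $\lambda_1,\dots,\lambda_q$ as controls, with $\lambda_0=1-\sum_{i\ge1}\lambda_i$. The constraints $\lambda_i\ge0$, $0\le i\le q$, give (H). Adjoin the running integrals of the $g_i$ and of $c\cdot y$ to the state. Then $(P_{\rm rel})$ has the form $(P1)$.

If $N$ weights are positive, then $q+1-N$ of the constraints on the weights are active. Theorem 3 gives

$$q\le(q+1-N)+\operatorname{rank}\begin{bmatrix}C_J\\L\end{bmatrix},$$

which is the assertion.

(b) Let $\delta$ be optimal, with trajectory $x$, and put $\sigma=Cx+d$. The relaxed problem is convex and satisfies Slater's condition. So there are multipliers $\kappa\ge0$ for (11) and a measure $\mu\ge0$ for (12), with $\sigma\cdot d\mu=0$, such that $\delta$ minimizes the Lagrangian. Define $p$ by

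$$dp=-A^Tp\,dt-L^T\nabla\gamma(t,Lx)\,dt+C^Td\mu,\qquad p(1)=0,$$

after absorbing the term $\int c\cdot y\,dt$ into $g_0$ by Fubini's theorem. This absorption adds to $g_0$ a term $p_0(t)\cdot b$ with $p_0$ analytic, so (H1) and (H2) are unaffected.

Let $H_p$ be the Hamiltonian for this $\kappa$, and let $U(t,p)$ be its set of minimizers. The first variation of the Lagrangian shows that $\delta(t)$ is concentrated on $U(t,p(t))$ for a.e. $t$. Hence $(x,p)$ satisfies a.e. the relation

$$\dot y-Ay\in\operatorname{co}b(t,U(t,p)),\qquad\dot p=-A^Tp-L^T\nabla\gamma(t,Ly)+C^Tw,$$

$$w\ge0,\qquad Cy+d\ge0,\qquad w\cdot(Cy+d)=0,\qquad|y|\le R,$$

where $R>\max|x|$. By Carathéodory's theorem this relation is definable.

Let $(\hat x,\hat p)$ be an analytic solution, with multiplier $\hat w$ and slack $\hat\sigma$. For each $t$ choose a probability measure $\hat\delta(t)$ on $U(t,\hat p(t))$ which produces its velocity. Then

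$$\begin{aligned}d[(p-\hat p)\cdot(\hat x-x)]={}&\Big(\int H_p\,d(\hat\delta-\delta)\Big)dt+\Big(\int H_{\hat p}\,d(\delta-\hat\delta)\Big)dt+\hat\sigma\cdot d\mu+\hat w\cdot\sigma\,dt\\&+\big(\nabla\gamma(t,L\hat x)-\nabla\gamma(t,Lx)\big)\cdot L(\hat x-x)\,dt .\end{aligned}$$

All five terms are nonnegative. By Lemma 3, near almost every point there is an analytic solution for which all of them vanish. There $Lx=L\hat x$ is analytic, and $\delta(t)$ is concentrated on $U(t,\hat p(t))$.

On compact subintervals the finite sets $U(t,\hat p(t))$ form a definable family. Away from finitely many instants, they therefore consist of distinct analytic branches $v_0(t),\dots,v_q(t)$.

Cover almost all of $I$ by nonoverlapping compact intervals carrying such branches. On each, take the weights as controls, adjoin the running integrals, and impose $Ly=Lx$. Apply Theorem 2 and count as in (a). The resulting pieces join to an admissible relaxed control with the same cost as $\delta$. ∎

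### 4.3. The Existence of Ordinary Solutions

**Corollary 2.** *Assume (H1), with $b$ and the $g_i$ affine in $u$ and with coefficients analytic in $t$. Suppose that $\Pi=\operatorname{co}U$ is a polytope and that at most $r$ rows of (12) can be active at once. If $U$ contains every face of $\Pi$ of dimension at most $k+r$ and $(P_{\rm rel})$ is feasible, then $(P)$ has an optimal solution, and $\min(P)=\min(P_{\rm rel})$.*

*Proof.* The relaxed problem is equivalent to the problem with $u\in\Pi\subset\mathbb R^q$, to which Theorem 3 applies. If $u(t)$ lies in the relative interior of a face $F$, the active inequalities of $\Pi$ have rank $q-\dim F$. Hence $\dim F\le k+r$, and $u(t)\in U$ for a.e. $t$. ∎

### 4.4. Sharpness

Let $v_0,\dots,v_n$ be unit vectors forming a regular simplex centered at $0\in\mathbb R^n$.

*Example 1.* The bound in Theorem 4 is attained. Take $n=k+r$, $U=\{v_0,\dots,v_n\}$, $\dot y=u$ and $y(0)=0$. Minimize the integral of $\sum_{i\le k}y_i^2+\sum_{i>k}y_i$, subject to $y_i\ge0$ for $i>k$. The only optimal trajectory is $y=0$, and it requires all $k+r+1$ atoms.

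*Example 2.* Analyticity cannot be replaced by smoothness. Let $E\subset I$ be closed, nowhere dense and of positive measure. Let $\varphi\ge0$ be a $C^\infty$ function with zero set $E$. Take $U=\{0,v_0,\dots,v_n\}$ and

$$\dot y_i=y_{i+1}+u_i\quad(i<n),\qquad\dot y_n=u_n,\qquad y(0)=0.$$

Minimize $\int_0^1(\varphi|u|^2+y_1)\,dt$, subject to $y_1\ge0$ and $\int_0^1|u|^2dt\ge|E|$.

Let $\delta_0$ equal $\epsilon_0$ off $E$, and let it be uniform on $v_0,\dots,v_n$ on $E$. It is admissible and has cost zero.

Conversely, zero cost forces $y_1\equiv0$, and $\delta=\epsilon_0$ off $E$. The equations then give $y=0$ off $E$, and hence everywhere. The integral constraint excludes the atom $0$ on $E$, and $\dot y=0$ forces equal weights. So $\delta_0$ is the only solution. It has $n+1$ atoms on $E$, although $k=0$ and there is one state constraint.

The same reasoning shows that $\delta_0$ is an extreme point of the set of relaxed controls with $y_1\ge0$. That set is defined by constant data. Thus, in contrast with Theorem 1, the pointwise count does not hold for every extreme point.

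*Remark 1.* The exceptional null set in Theorem 4 may be infinite. Fuller's problem [11], with $\ddot y\in\{-1,1\}$ and cost $\int y^2dt$, satisfies (H1) and (H2)(a). For suitable initial data its optimal control switches infinitely often.

*Remark 2.* We do not know whether the Slater and finiteness conditions can be removed from (H2)(b). General concave running costs, which [3, 4, 8] allow when there are no state constraints, are not covered here.
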